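\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\cas}{cas}

\title{Fourier Residual Networks Achieve the Optimal Rate\\ for Discontinuous Functions Without Gibbs Overshoot}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast Fourier residual networks approximate piecewise-$C^m$ functions of one variable. For width $W$ and depth $L\gtrsim\log(2W)$, we construct networks with bounded amplitudes and target-independent frequencies whose $L^2$ error is $\cO((WL^2)^{-m})$. At width one, $N$ neurons therefore give error $\cO(N^{-2m})$, compared with the bound $\cO(N^{-m+1/2})$ of Davis, Motamed and Runborg. The jumps may lie anywhere. The same bound holds for the pointwise error outside small neighborhoods of the jumps, and for the overshoot inside them. A matching lower bound shows that the rate is optimal among such networks whose layers have bounded Lipschitz constants in the hidden state. The construction stores local Fourier expansions in orbits of an oscillatory map and controls the rounding errors with bounded analytic functions.
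\end{abstract}

\section{Introduction}

A method for approximating discontinuous functions is judged on two counts: how quickly its error decreases, and how it behaves next to a jump. Davis, Motamed and Runborg \cite{DMR} recently studied both for the Fourier residual networks of \cite{Kammonen}. Their main theorem concerns a function $f$ on $(-1,1)$ that is $C^m$ on either side of the origin. It provides a network $F$ with $L$ narrow layers followed by one layer of width $W+4(m+1)$, with bounded amplitudes and with frequencies independent of $f$, such that
\begin{equation}\label{eq:DMR}
\|f-F\|_{L^2(-1,1)}\le C\bigl(2^{-L/2}+W^{-m+1/2}\bigr).
\end{equation}
With $N$ neurons in total, this is the rate $N^{-m+1/2}$. The approximations can overshoot at the jump, and \cite{DMR} asks for a construction that does not. It also asks whether the frequencies can be made independent of the positions of several jumps.

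Classical spectral methods recover accuracy near a discontinuity by reprojection \cite{GottliebShu} or by subtracting explicit functions that carry the jumps \cite{Eckhoff}. For $C^m$ data, the benchmark for a linear expansion with $N$ terms is $N^{-m}$.

Deep networks can exceed this benchmark by storing many digits in each parameter. Using the bit extraction of \cite{BMM}, Yarotsky \cite{Yarotsky} doubled the exponent for ReLU approximation of H\"older functions, and this was extended to higher smoothness in \cite{YZ,Lu}. The exact ReLU rate with bounded weights was found by Ou and B\"olcskei \cite{OuBolcskei} for univariate Lipschitz functions and by Nagler \cite{Nagler} in general. For activations with a point of nonzero curvature and unrestricted weights, every exponent below $2m$ is attainable \cite[Theorem~5.1]{YZ}. Networks combining ReLU with sine are faster still, at the price of very large weights \cite{YZ,ZSX}. All these constructions pass several real numbers from layer to layer, such as a code, an address and a partial sum. A Fourier residual network passes on only one, and the input enters only additively, so those results do not apply to it. For residual networks with a scalar state and ReLU-type activations, density theorems are given in \cite{LinJegelka,ZZY}.

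We show that one number is enough. Theorem~\ref{thm:main} gives the error
\[
C\,(WL^2)^{-m}
\]
for networks of width $W$ and depth $L\gtrsim\log(2W)$, again with bounded amplitudes and target-independent frequencies. With $N$ neurons this is of order $(NL)^{-m}$, which ranges from $(N\log N)^{-m}$ at logarithmic depth to $N^{-2m}$ at width one. The theorem also addresses both questions from \cite{DMR}: the overshoot obeys the same bound as the error, and the frequencies do not depend on where the jumps are. Theorem~\ref{thm:lower} shows that the rate is optimal, up to a constant factor, when the layers have bounded Lipschitz constants in the state. The networks of \cite{DMR} have this property, as do ours.

Several ingredients come from earlier work. We take the fixed-point iteration and the splitting into jumps and a smooth remainder from \cite{DMR}. Assigning one code to each cell and reading it by iterating a map follows \cite{Yarotsky,YZ}. Our digit expansions are related to robust beta-encoders \cite{DDGV} and adaptive delta modulation \cite{Jayant}. The control of their errors is a form of noise shaping \cite{Chou}, modeled on the step-by-step construction of bounded analytic functions in \cite{Schur,Fournier}. Performing arithmetic on small signals with a smooth activation is a standard device; see \cite{KidgerLyons}. The new step is to carry the code and the partial sum in the same number. The code determines an orbit, the partial sum is a small perturbation of it, and the derivatives along the orbit supply the Fourier coefficients.

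These are existence results. The amplitudes must be specified to high precision, and we make no claim about finding them by training.

Section~\ref{sec:FN} fixes the architecture. Section~\ref{sec:example} shows how one number can store a Fourier sum, and Section~\ref{sec:general} builds on this to prove the main theorem. Section~\ref{sec:lower} contains the lower bound, and Section~\ref{sec:conclusions} lists open questions.

\section{Fourier Residual Networks}\label{sec:FN}

A \emph{trigonometric sum} with $q$ terms is a function $\Re\sum_{k=1}^q c_ke^{\ii\omega_kx}$, with amplitudes $|c_k|$ and real frequencies $\omega_k$. A \emph{layer} of width $W$ updates a real \emph{state} $y$ by
\[
y\mapsto y+g(x)+h(y),
\]
where $g$ and $h$ are trigonometric sums with at most $W$ terms each. We call the frequencies of $g$ \emph{input frequencies}, those of $h$ \emph{inner frequencies}, and $\|h'\|_\infty$ the \emph{gain}. As in \cite{DMR}, a Fourier residual network of width $W$ and depth $L$ is the function $f_L$ given by
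\[
f_1=g_1,\qquad f_\ell(x)=f_{\ell-1}(x)+g_\ell(x)+h_\ell(f_{\ell-1}(x)),\quad \ell=2,\dots,L.
\]
It has at most $2WL$ neurons.

\begin{definition}
A layer is \emph{admissible} if its amplitudes are at most $1$, and its gain and the moduli of its inner frequencies are at most $200$. An \emph{admissible block} $\Phi(x,y)$ is the result of applying finitely many admissible layers to the initial state $y$.
\end{definition}

An admissible layer is $201$-Lipschitz in $y$ and moves the state by at most $2W$. A trigonometric sum in $x$ with $q$ terms and amplitudes at most $1$ can be added to the state in $\lceil q/W\rceil$ admissible layers. We will repeatedly use four admissible layers of width one:
\begin{align*}
\phi(y)&=y+\tfrac1\pi\sin\pi y, & \chi(y)&=y-\tfrac1\pi\sin\pi y,\\
\lambda(y)&=y-\tfrac12\sin y, & \psi(y)&=y+\sin 200y.
\end{align*}
Powers of these maps denote iterates. Part (a) of the next lemma is essentially \cite[Lemma~3]{DMR}.

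\begin{lemma}\label{lem:maps}
Let $t\ge0$ and $j$ be integers.
\begin{itemize}
\item[(a)] $|\chi^t(2j+y)-2j|\le|y|^{2^t}$ for $|y|\le1$, and $0\le1-\phi^t(y)\le e^{-2^ty}$ for $0\le y\le1$.
\item[(b)] The functions $P_t(z)=\phi^t(2^{-t}z)$ are $1$-Lipschitz, and $|P_{t'}(z)-P_t(z)|\le4^{-t}|z|^3$ for $t'\ge t$. Their limit $P$ is a smooth increasing diffeomorphism of $\R$ onto $(-1,1)$.
\item[(c)] $|2^t\lambda^t(y)-y|\le|y|^3$ for $|y|\le1$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) On $[0,\frac12]$ we have $\sin\pi y\ge\pi y(1-\pi^2y^2/6)\ge\pi y(1-y)$. By symmetry the outer inequality holds on $[0,1]$, so $0\le\chi(y)\le y^2$ there. Now use that $\chi$ is odd, $\chi(y+2)=\chi(y)+2$, and $1-\phi(y)=\chi(1-y)$.

(b) We have $0\le\phi'\le2$ and $|\phi(y)-2y|\le\pi^2|y|^3/6$. Thus $P_t$ is $1$-Lipschitz and $|P_{t+1}(z)-P_t(z)|\le\frac{\pi^2}{48}4^{-t}|z|^3$, which we sum over $t$. Koenigs' linearization theorem \cite[Section~8]{Milnor} gives a function $p$, holomorphic near $0$, with $p(0)=0$, $p'(0)=1$ and $p(2z)=\phi(p(z))$. For small $z$ we have $p^{-1}(P_t(z))=2^tp^{-1}(2^{-t}z)\to z$, so $P=p$ near $0$. The map $\phi$ sends $(-1,1)$ into itself and has positive derivative there. Hence the identity $P(2z)=\phi(P(z))$ extends smoothness, $|P|<1$ and $P'>0$ to all of $\R$. Finally, $P$ is odd and $P(z)\ge1-e^{-z}$ for $z\ge0$ by (a).

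(c) We have $|2\lambda(y)-y|\le|y|^3/6$, and hence $|\lambda(y)|\le0.6|y|$. Telescoping bounds the left side by $\frac16|y|^3\sum_{i\ge0}(2\cdot0.6^3)^i\le|y|^3$.
\end{proof}

We write $\|w\|_{C^m}=\max_{i\le m}\|w^{(i)}\|_\infty$. For a $2\pi$-periodic function $w$, let $\cV_nw$ be its de la Vall\'ee Poussin mean. It has degree less than $2n$, arises by multiplying the Fourier coefficients of $w$ by an even sequence in $[0,1]$, and satisfies Jackson's estimate \cite[Chapters 7 and 9]{DeVoreLorentz}
\begin{equation}\label{eq:jackson}
\|w-\cV_nw\|_\infty\le C_kn^{-k}\|w^{(k)}\|_\infty,\qquad w\in C^k,\quad k\ge0.
\end{equation}

\section{A Motivating Example: Storing a Fourier Sum in One Number}\label{sec:example}

We first allow only the initial state to depend on the target. A fixed block of depth $\cO(K)$ then reproduces a scaled copy of any smooth periodic function to the accuracy guaranteed for a Fourier sum of degree $K$.

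\begin{theorem}\label{thm:decoder}
For each $m\ge1$ there is a constant $\kappa$ with the following property. Given integers $K,n\ge1$ and $0<\delta\le2^{-\kappa K}$, there is an admissible block $\cD$ of width one and depth at most $\kappa K$ such that every real $2\pi$-periodic $w$ with $\|w\|_{C^m}\le1$ has a code $z\in[-1,1]$ satisfying
\[
|\delta^{-1}\cD(x,z)-w(nx)|\le\kappa K^{-m},\qquad x\in\R.
\]
The depth and the frequencies of $\cD$ do not depend on $\delta$.
\end{theorem}

The block alternates $\psi$ with the addition of very small Fourier modes. Each mode is multiplied by the derivatives of $\psi$ along the rest of the orbit, so our first task is to control these derivatives.

\begin{lemma}\label{lem:branch}
Let $y\in[-1,1]$ and $\sigma=\pm1$, and let $\mathcal I$ be either $[\frac12,\frac34]$ or $[\frac43,2]$. There is $z\in[-1,1]$ with $\psi(z)=y$ and $\sigma\psi'(z)/120\in\mathcal I$.
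\end{lemma}

\begin{proof}
Since $\psi$ is odd, we may assume $y\ge0$. Let $D=[0.9,0.95]$ for the first choice of $\mathcal I$ and $D=[0,0.05]$ for the second. The interval $y-D\subset[-1,1]$ is longer than $3\pi/200$. It therefore contains a half-period on which $\sigma\cos200z\ge0$ and $\sin200z$ runs between $-1$ and $1$. On this half-period, $\psi(z)-y=\sin200z-(y-z)$ changes sign. At a zero we have $\sin200z\in D$, and
\[
\sigma\psi'(z)=\sigma+200\sqrt{1-\sin^2200z}
\]
lies in $[60,90]$ in the first case and in $[160,240]$ in the second.
\end{proof}

A \emph{backward orbit} is a finite sequence $z_0=0,z_1,z_2,\dots$ in $[-1,1]$ with $\psi(z_i)=z_{i-1}$. We associate with it the numbers
\[
G_0=1,\qquad G_i=120^{-i}\,\psi'(z_1)\cdots\psi'(z_i).
\]
They will serve as digits. We can choose their signs freely, and their sizes within a factor of two.

\begin{lemma}\label{lem:digits}
Suppose a backward orbit ends at $z_i$, with $E/2\le|G_i|\le2E$. Let $\frac34E\le E'\le\frac43E$, $|\mu|\le2E'$ and $b\ge1$. The orbit can be extended by $b$ steps so that
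\[
E'/2\le|G_{i+b}|\le2E',\qquad \Bigl|\mu-\sum_{\nu=1}^b(\tfrac45)^\nu G_{i+\nu}\Bigr|\le2(\tfrac45)^bE'.
\]
\end{lemma}

\begin{proof}
At each step apply Lemma~\ref{lem:branch}, with $\mathcal I=[\frac12,\frac34]$ if the current $|G|$ exceeds $E'$ and $\mathcal I=[\frac43,2]$ otherwise. Initially $|G|\in[\frac38E',\frac83E']$, and this rule sends that interval into $[\frac12E',2E']$. Give $G_{i+\nu}$ the sign of the current remainder. By induction, that remainder has modulus at most $\frac52(\frac45)^\nu E'$. The new term has modulus between $\frac12(\frac45)^\nu E'$ and $2(\frac45)^\nu E'$, so the next remainder has modulus at most $2(\frac45)^\nu E'$.
\end{proof}

Two difficulties remain. The size of the digits changes slowly, so large coefficients must be anticipated. Also, we can afford only boundedly many digits per coefficient on average, and the resulting errors must not accumulate in the maximum norm. The next lemma handles both.

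\begin{lemma}\label{lem:shaping}
Let $\beta_1,\dots,\beta_q\in(0,1]$, and put $b_l=\lceil\log_{5/4}(2000/\beta_l)\rceil$ and $B_l=b_1+\dots+b_l$, with $B_0=0$. For every $a\in\R^q$ with $\|a\|_2\le1$, there are a backward orbit $z_0,\dots,z_{B_q}$ and a finite sum $s(\theta)=\sum_{k\ge1}s_ke^{\ii k\theta}$, with real coefficients and $\|s\|_\infty<1$, such that
\begin{equation}\label{eq:shaping}
\sum_{\nu=1}^{b_l}(\tfrac45)^\nu G_{B_{l-1}+\nu}=a_l+\beta_ls_l,\qquad l=1,\dots,q.
\end{equation}
\end{lemma}

\begin{proof}
For $\|s\|_\infty<1$ define the convex functional
\[
I(s)=-\frac1{2\pi}\int_0^{2\pi}\log(1-|s|^2)\,d\theta .
\]
Starting from $s^{(0)}=0$ and $E_0=1$, we construct sums $s^{(l)}$ with real coefficients. Put $t^{(l)}_k=a_k+\beta_ks^{(l)}_k$ for $1\le k\le q$, and
\[
U_l=\max_{l\le k\le q}(\tfrac45)^{k-l}|t_k^{(l-1)}|,\qquad E_l=\max\{\tfrac45E_{l-1},U_l\},\qquad\gamma_l=E_l/250 .
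\]
After stage $l$ the following will hold:
\begin{itemize}
\item[(i)] the orbit ends at $z_{B_l}$, we have $E_l/2\le|G_{B_l}|\le2E_l$, and the first $l$ equations in \eqref{eq:shaping} hold with $s=s^{(l)}$;
\item[(ii)] $s^{(l)}-s^{(l-1)}$ contains only frequencies $k\ge l$, and its modulus is at most $\gamma_l$;
\item[(iii)] $\|s^{(l)}\|_\infty<1$ and $I(s^{(l)})\le4(\gamma_1^2+\dots+\gamma_l^2)$.
\end{itemize}
Assume that the stages before $l$ are complete.

\smallskip\noindent\emph{Bounds on $E_l$.} For $1\le i<l$, (ii) gives $|t_k^{(i)}-t_k^{(i-1)}|\le\gamma_i$ for all $k$, and $t_i^{(i)}=t_i^{(l-1)}$. Hence
\begin{equation}\label{eq:U}
U_{i+1}\le\tfrac54U_i+\gamma_i,\qquad U_i\le|t_i^{(l-1)}|+\tfrac45U_{i+1}+\gamma_i.
\end{equation}
The first inequality, together with $U_1\le1$, shows that $\frac45E_{l-1}\le E_l\le\frac43E_{l-1}$. Let $\|U\|$ and $\|E\|$ be the Euclidean norms over the indices $1,\dots,l$. Parseval's identity gives $\|t^{(l-1)}\|_2\le2$, and $U_l\le\max_{k\ge l}|t_k^{(l-1)}|$. The second inequality in \eqref{eq:U} and the definition of $E_i$ therefore imply
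\[
\|U\|\le2+\tfrac45\|U\|+\tfrac1{250}\|E\|,\qquad\|E\|\le\tfrac45(1+\|E\|)+\|U\|.
\]
It follows that $\|E\|\le54+\|E\|/10$, that is, $\|E\|\le60$. In particular $\gamma_l<\frac14$, and $I(s^{(l-1)})\le4(60/250)^2<\log2$.

\smallskip\noindent\emph{Choice of a direction.} Write $s=s^{(l-1)}$, $\gamma=\gamma_l$ and $\Delta=1-|s|^2$. Since $\Delta$ is a strictly positive cosine polynomial, the Fej\'er--Riesz theorem gives a real polynomial $p$, without zeros in the closed unit disc, such that $\Delta=|p(e^{\ii\theta})|^2$. The mean value property of $\log|p|$ yields $p(0)^2=e^{-I(s)}\ge\frac12$. Set $\varrho(\theta)=e^{\ii l\theta}p(e^{\ii\theta})^2$, so that $|\varrho|=\Delta\le1$. With $\xi=\Re(\bar s\varrho)/\Delta$ we have $|\xi|\le|s|$ and
\[
1-|s\pm\gamma\varrho|^2=\Delta\,(1-\gamma^2\Delta\mp2\gamma\xi).
\]
The last factor is positive for both signs, and the product of its two values is at least $1-2\gamma^2\Delta-4\gamma^2|s|^2\ge1-4\gamma^2$. Consequently, for one sign $\sigma$,
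\[
I(s+\sigma\gamma\varrho)\le I(s)-\tfrac12\log(1-4\gamma^2)\le I(s)+4\gamma^2 .
\]
By convexity, $s^{(l)}=s+\tau\sigma\gamma\varrho$ satisfies (ii) and (iii) for every $\tau\in[0,1]$.

\smallskip\noindent\emph{Extension of the orbit.} As $\tau$ ranges over $[0,1]$, the number $t_l^{(l)}=t_l^{(l-1)}+\tau\sigma\beta_l\gamma p(0)^2$ sweeps an interval of length at least $\beta_lE_l/500$. Its midpoint $\mu$ satisfies $|\mu|\le U_l+\gamma\le2E_l$. Apply Lemma~\ref{lem:digits} with $E=E_{l-1}$, $E'=E_l$ and $b=b_l$. The resulting sum is within $\beta_lE_l/1000$ of $\mu$, so it equals $t_l^{(l)}$ for some $\tau\in[0,1]$. This choice of $\tau$ gives (i).
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:decoder}.}
Let $\cas\theta=\cos\theta+\sin\theta$. The functions $\cas k\theta$, $k\in\mathbb Z$, form a real orthonormal basis for the measure $d\theta/2\pi$. Write
\[
\cV_Kw=\sum_{|k|<2K}a_ke_k,\qquad e_k(\theta)=2^m(1+|k|)^{-m}\cas k\theta .
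\]
Parseval's identity for $w$ and $w^{(m)}$, with $(1+|k|)^{2m}\le2^{2m-1}(1+k^{2m})$, gives $\|a\|_2\le1$. Apply Lemma~\ref{lem:shaping}, with its index $l$ equal to $k+2K$, to the weights
\[
\beta_k=\Bigl(\frac{1+|k|}{2K}\Bigr)^m\Bigl(1-\frac{|k|}{2K}\Bigr).
\]
Since $\sum_{\nu=1}^{2K}\log(2K/\nu)\le2K$, we have $\sum_k\log(1/\beta_k)\le4(m+1)K$. The orbit thus has $B=\cO(K)$ steps, and $B$ does not depend on $w$. If $\tilde a_k$ denotes the left side of \eqref{eq:shaping}, then
\[
\sum_{|k|<2K}(\tilde a_k-a_k)e_k(\theta)=K^{-m}\sum_{|k|<2K}\Bigl(1-\frac{|k|}{2K}\Bigr)s_{k+2K}\cas k\theta .
\]
The last sum is the real part plus the imaginary part of a Fej\'er mean of $e^{-2\ii K\theta}s(\theta)$, so its modulus is at most $\sqrt2$. With \eqref{eq:jackson} we obtain
\begin{equation}\label{eq:coded}
\Bigl\|w-\sum_k\tilde a_ke_k\Bigr\|_\infty=\cO(K^{-m}).
\end{equation}

We now define the block. If step $i$ of the orbit is the $\nu$th step assigned to the index $k$, put $v_i(x)=\delta\,120^{-i}(\frac45)^\nu e_k(nx)$. This is a single term, independent of $w$, with amplitude at most $\delta'=2^{m+1}\delta$. Let $\cD$ map $y_B$ to $y_0$ through
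\[
y_{i-1}=\psi\bigl(y_i+v_i(x)\bigr),\qquad i=B,\dots,1,
\]
using two layers per step. Take the code $y_B=z_B$ and write $d_i=y_i-z_i$. As $\psi$ is $201$-Lipschitz, $|d_i+v_i|\le202^{B-i}\delta'$. Taylor's formula gives
\[
|d_{i-1}-\psi'(z_i)(d_i+v_i)|\le\tfrac12\,200^2\,202^{2(B-i)}\delta'^2 .
\]
The $i$th remainder is subsequently multiplied by at most $201^{i-1}$. The linear terms add up to $\sum_iv_i\,120^iG_i=\delta\sum_k\tilde a_ke_k(nx)$. Since $z_0=0$,
\[
\Bigl|\cD(x,z_B)-\delta\sum_k\tilde a_ke_k(nx)\Bigr|\le202^{2B}\delta'^2 .
\]
For large $\kappa$ the right side is at most $\delta K^{-m}$, and $\delta'\le1$. Together with \eqref{eq:coded}, this proves the theorem.\qed

\section{Generalization: Approximating Piecewise-Smooth Functions}\label{sec:general}

One decoder can serve many subintervals. A network of width $W$ and depth $\cO(K)$ can store $WK$ codes, each worth $K$ Fourier modes, and this is the source of the resolution $WK^2$. Section~\ref{sec:smooth} carries out this plan away from the endpoints of the subintervals. Section~\ref{sec:jumps} repairs the approximation at those points and inserts the jumps.

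\paragraph{Notation.} Let $K\ge1$ be an integer with $W\le2^K$, and put
\[
n=WK\le4^K,\qquad\eps=(nK)^{-m}\ge8^{-mK}.
\]
The \emph{nodes} are $x_j=-1+j/n$ for $0\le j\le2n$, and $d(x)$ is the distance from $x$ to the nearest node. The letter $\kappa$ denotes constants, possibly changing from line to line, that depend only on fixed integer parameters such as $m$. The constants $C$, and those in $\cO(\cdot)$, may also depend on the stated bound for the target. None depends on $W$ or $K$.

\subsection{Smooth functions away from the nodes}\label{sec:smooth}

Frequencies of order at most $n$ can be supplied directly by the input branches. We therefore consider functions having the size of what remains after those frequencies are removed.

\begin{theorem}\label{thm:smooth}
Let $\kappa_0$ be a sufficiently large integer, depending only on $m$, and let $T_0=\kappa_0K$. Suppose that $w\in C^m(\R)$ satisfies $\|w^{(i)}\|_\infty\le M_1n^{i-m}$ for $0\le i\le m$, and that $K$ is large enough in terms of $m$ and $M_1$. Then there is a network $F_0$ of width $W$, with at most $\kappa T_0$ layers, all admissible, such that $|F_0|\le\frac15$ on $[-1,1]$ and
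\[
|2^{T_0}F_0(x)-w(x)|\le C\eps\qquad\text{for } x\in[-1,1]\text{ with }d(x)\ge4^{-T_0}.
\]
Its frequencies are independent of $w$ and $M_1$.
\end{theorem}

We need two tools: a way to bring large states back to the origin, and a table of codes.

\begin{lemma}\label{lem:transport}
For $R\ge1$ there are odd admissible layers $\Gamma_1,\dots,\Gamma_q$, independent of $x$, with $\frac12\le\Gamma_i'\le\frac32$, $|\Gamma_i''|\le\frac52$ and $q\le2R/W+\log_{4/3}(10W)+2$, such that $\Gamma=\Gamma_q\circ\dots\circ\Gamma_1$ maps $[-R,R]$ into $[-\frac15,\frac15]$.
\end{lemma}

\begin{proof}
Start with $R_1=R$. As long as $R_i>\frac15$, put
\[
a_i=\min\{W,R_i/2\},\qquad\Gamma_i(y)=y-a_i\sin(y/R_i),\qquad R_{i+1}=R_i-a_i/2 .
\]
Splitting $a_i$ among $W$ terms makes $\Gamma_i$ admissible, and the derivative bounds are immediate. As $\sin1>\frac12$, the map $\Gamma_i$ sends $[-R_i,R_i]$ into $[-R_{i+1},R_{i+1}]$. The radius decreases by $W/2$ per step until it is below $2W$, and by the factor $\frac34$ afterwards.
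\end{proof}

\begin{lemma}\label{lem:table}
For any $z_0,\dots,z_{2n-1}\in[-1,1]$ there is an admissible block $\cT$, independent of $x$ and of depth at most $\kappa K$, with $\cT(2j)=z_j$ for all $j$. Its depth and frequencies do not depend on the $z_j$.
\end{lemma}

\begin{proof}
Let $q=2n$, $t=\lceil\log_2(4\pi q^2)\rceil$ and $\tau=2^{-t}$. We first find a fixed block $\cT_2$ that maps each interval $2j+[-\tau,\tau]$ onto a set containing $[-1,1]$. By Lemma~\ref{lem:maps}(a), the image of this interval under $\phi^t$ contains $2j+[-\frac12,\frac12]$. Take the layers $\Gamma_i$ for $R=4n$. For any $y$, the image of $y+[-\frac12,\frac12]$ under $\Gamma_i$ contains $\Gamma_i(y)+[-\frac14,\frac14]$. Since $2\pi/200<\frac1{20}$, its image under $\psi\circ\Gamma_i$ contains $\Gamma_i(y)+[-\frac65,\frac65]$. Let $\cT_2$ consist of $\phi^t$ followed by all the maps $\psi\circ\Gamma_i$ in order. The final centers $\Gamma(2j)$ lie in $[-\frac15,\frac15]$, so $\cT_2$ has the required property. Choose $d_j\in[-\tau,\tau]$ with $\cT_2(2j+d_j)=z_j$.

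It remains to send $2j$ to $2j+d_j$. For $v\in[-2\tau,2\tau]^q$, the discrete Fourier transform gives coefficients $|c_k|\le2\tau$, linear in $v$, such that $\Re\sum_{k=0}^{q-1}c_ke^{\ii\pi ky/q}$ equals $v_j$ at $y=2j$. Distribute these terms over the inner branches of $2K$ layers. The resulting block $\cT_v$ is admissible. The state never moves more than $2q\tau$ from its initial value, and each term is $2\pi\tau$-Lipschitz. Hence
\[
\cT_v(2j)=2j+v_j+r_j(v),\qquad|r_j(v)|\le4\pi q^2\tau^2\le\tau .
\]
The continuous map $v\mapsto d-r(v)$ sends the cube $[-2\tau,2\tau]^q$ into itself. By Brouwer's theorem it has a fixed point $v$, and we take $\cT=\cT_2\circ\cT_v$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:smooth}.}
In this proof the constants $\kappa$ do not depend on $\kappa_0$. Fix, here and below, a cutoff $\zeta\in C_c^\infty(-3,3)$ with $0\le\zeta\le1$ and $\zeta=1$ on $[-2,2]$.

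We first compute the index of the subinterval containing $x$. Put $t=2T_0$ and $X(x)=2n(x+1)-1$. On $[-1,1]$ we have $x=\arcsin(\sin x)=\sum_{k\ge0}\alpha_k\sin^{2k+1}x$, with $\alpha_k\ge0$ and $\sum\alpha_k=\pi/2$. Since $|\sin x|\le\sin1<1$, truncation gives a trigonometric polynomial $\widetilde X$ of degree at most $\kappa T_0$ with $|X-\widetilde X|\le2^{-t}$ on $[-1,1]$. Its amplitudes sum to at most $6n$. After splitting them into parts of size at most $1$, we can compute $\widetilde X$ in $\kappa T_0$ admissible layers. Apply $\chi^{2t}$ next. The resulting state lies in $[-4n,4n]$, because $\chi$ is increasing and fixes the integers. On $[x_j,x_{j+1}]$ we have $|X-2j|=1-2nd(x)$, so Lemma~\ref{lem:maps}(a) gives
\begin{equation}\label{eq:address}
|\chi^{2t}(\widetilde X(x))-2j|\le(1-2^{-t})^{4^t}\le\exp(-2^t)\qquad\text{if }d(x)\ge2^{-t}.
\end{equation}

For $0\le j<2n$, let $w_j$ be the $2\pi$-periodization of $\theta\mapsto C_1^{-1}n^m\zeta(\theta-nx_j)w(\theta/n)$. For a suitable $C_1=C_1(m,M_1)$ we have $\|w_j\|_{C^m}\le1$, and $w(x)=C_1n^{-m}w_j(nx)$ on $[x_j,x_{j+1}]$. Let $z_j$ be the code of $w_j$ from Theorem~\ref{thm:decoder}, with $\delta$ chosen below, and let $\cT$ be the table of these codes. Define
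\[
y(x)=\cD\bigl(x,\cT(\chi^{2t}(\widetilde X(x)))\bigr),\qquad F_0=\Gamma\circ y .
\]
The blocks $\cT$ and $\cD$ have at most $\kappa K$ layers, so $|y|\le\kappa n$, with $\kappa$ independent of $\delta$. We take $\Gamma$ from Lemma~\ref{lem:transport} for this radius. Then $|F_0|\le\frac15$. As $\Gamma$ has at most $\kappa K$ layers, $c=\Gamma'(0)$ lies in $[2^{-\kappa K},2^{\kappa K}]$ and $|\Gamma''|\le2^{\kappa K}$.

Now set $\delta=C_1n^{-m}c^{-1}2^{-T_0}$. This is small enough for Theorem~\ref{thm:decoder} if $C_1\le2^K$ and $\kappa_0$ is large. The error in \eqref{eq:address} is amplified by at most $201^{\kappa K}$, and so remains below $4^{-T_0}$. Thus, when $d(x)\ge4^{-T_0}$,
\[
y(x)=c^{-1}2^{-T_0}\bigl(w(x)+\cO(\eps)\bigr)+\cO(4^{-T_0}).
\]
Taylor expansion of $\Gamma$ at $0$ gives $2^{T_0}F_0(x)=w(x)+\cO(\eps)+\cO(2^{\kappa K-T_0})$. The last term is $\cO(\eps)$ for large $\kappa_0$. Only amplitudes were chosen in terms of $w$ and $M_1$.\qed

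\subsection{Piecewise-smooth functions with jump discontinuities}\label{sec:jumps}

\begin{definition}
Let $m\ge1$ and $J\ge0$ be integers, and let $M\ge1$. A function $f\colon[-1,1]\to\R$ belongs to $\cF(m,J,M)$ if there are points $-1<\xi_1<\dots<\xi_J<1$ such that, on each of the $J+1$ remaining open intervals, $f,f',\dots,f^{(m)}$ are continuous, are bounded by $M$ in modulus, and have limits at both ends. At $\pm1$ and at each $\xi_i$, the value of $f$ is one of its one-sided limits.
\end{definition}

No separation of the $\xi_i$ is assumed. The setting of \cite[Theorem~3]{DMR} is $J=1$ and $\xi_1=0$.

\begin{theorem}\label{thm:main}
Let $A\ge m$ be an integer. There are constants $\kappa_*=\kappa_*(m,J,A)$ and $C=C(m,J,A,M)$ such that the following holds for all $W\ge1$ and $L\ge\kappa_*\log_2(2W)$, with $\eta=(WL^2)^{-A}$. For every $f\in\cF(m,J,M)$ there is a Fourier residual network $F$ of width $W$ and depth $L$ such that, for all $x\in[-1,1]$,
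\begin{equation}\label{eq:envelope}
\inf_{|x'-x|\le\eta}f(x')-C(WL^2)^{-m}\le F(x)\le\sup_{|x'-x|\le\eta}f(x')+C(WL^2)^{-m},
\end{equation}
where $x'$ ranges over $[-1,1]$. In particular, $|f(x)-F(x)|\le C(WL^2)^{-m}$ at distance greater than $\eta$ from the jumps, and
\begin{equation}\label{eq:Lp}
\|f-F\|_{L^p(-1,1)}\le C(WL^2)^{-m},\qquad1\le p\le A/m .
\end{equation}
The last layer is $y\mapsto y+M\sin(\pi y/2)$, and all other layers are admissible. The frequencies depend only on $m,J,A,W,L$, and the input frequencies are at most $(2WL)^{\kappa_*}$ in modulus.
\end{theorem}

The $L^2$ estimate is the case $A=2m$. Two remarks relate the theorem to \cite{DMR}.

\begin{remark}
Inequality \eqref{eq:envelope} holds inside the transition regions too, so it excludes a Gibbs overshoot, as sought in \cite[Section~5.3]{DMR}. The positions of the jumps affect only the coefficients, which answers the question in \cite[Remark~3]{DMR}.
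\end{remark}

\begin{remark}
The construction in \cite{DMR} retains some advantages. Its input frequencies grow only linearly with its width, its transition region shrinks exponentially with depth, and its coefficients depend continuously on $f$. Our transition regions shrink at an arbitrarily high algebraic rate, and our coefficients are selected by discrete choices.
\end{remark}

The first corollary below removes the restriction on the depth, for comparison with \eqref{eq:DMR}. The second improves the neuron count $\cO(\epsilon^{-1/(m-1/2)})$ of \cite[Corollary~2]{DMR}.

\begin{corollary}[Arbitrary width and depth]
There is $c=c(m,J)>0$ such that, for all $W,L\ge1$ and $f\in\cF(m,J,M)$, some network of width $W$ and depth $L$, with amplitudes at most $M$ and frequencies independent of $f$, satisfies
\[
\|f-F\|_{L^2(-1,1)}\le C\bigl(2^{-cL}+(WL^2)^{-m}\bigr).
\]
\end{corollary}

\begin{proof}
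Take $A=2m$. If $L<\kappa_*$, let $F=0$. Otherwise apply Theorem~\ref{thm:main} with width $\min\{W,\lfloor2^{L/\kappa_*-1}\rfloor\}$. This gives the claim with $c=m/\kappa_*$.
\end{proof}

\begin{corollary}[Approximation complexity]
For $0<\epsilon<1$, every $f\in\cF(m,J,M)$ can be approximated to $L^2$ error $\epsilon$ by a network of width one with $\cO(\epsilon^{-1/(2m)})$ neurons and amplitudes at most $M$.
\end{corollary}

\begin{proof}
Take $W=1$ and $A=2m$ in \eqref{eq:Lp}.
\end{proof}

To prove Theorem~\ref{thm:main}, we multiply the output of Theorem~\ref{thm:smooth} by a function that vanishes at the nodes, and then add sharp steps. The architecture provides neither operation directly, but both can be simulated while the signal is small. Call a function of $x$ \emph{$r$-short} if it is a sum of at most $r$ products of at most $r$ trigonometric sums, each with at most $rn$ terms and amplitudes at most $2^K$.

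\begin{lemma}\label{lem:arithmetic}
Fix integers $r,\alpha\ge1$. Let $\Psi(x,v)$ be a composition of at most $r$ operations of the forms
\[
v\mapsto2^tv\quad(t\in\mathbb Z,\ |t|\le\alpha K),\qquad v\mapsto v^2,\qquad v\mapsto v+\Xi(x)\quad(\Xi\text{ $r$-short}).
\]
There is $\kappa=\kappa(r,\alpha)$ such that, for each integer $T\ge\kappa K$, some admissible block $\Phi$ of depth at most $\kappa T$ satisfies
\[
|2^T\Phi(x,2^{-T}v)-\Psi(x,v)|\le2^{-\alpha K},\qquad x\in\R,\quad|v|\le2^{\alpha K}.
\]
The frequencies of $\Phi$ do not depend on the coefficients of the sums forming the functions $\Xi$.
\end{lemma}

\begin{proof}
On $|v|\le2^{\alpha K}$, each operation and its derivative in $v$ are bounded by $2^{\kappa K}$. After enlarging $\alpha$, it is therefore enough to treat one operation. Write $\delta=2^{-T}$.

To multiply by $2^t$, use $\phi^t$ if $t\ge0$ and $\lambda^{|t|}$ if $t<0$. To square, use the admissible layer
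\[
y\mapsto y+\tfrac12-\tfrac12(\sin2y+\cos2y)=y^2+\cO(|y|^3),
\]
followed by $\phi^T$. Lemma~\ref{lem:maps}(b) includes the estimate $|P_t(z)-z|\le|z|^3$. Together with part (c), it shows that in each case the error in the state is at most $2^{\kappa K}\delta^2$. This suffices for large $T/K$.

For addition, pad each product in $\Xi$ with factors $1$ and use the polarization identity
\[
g_1\cdots g_r=\frac1{2^rr!}\sum_{\sigma\in\{\pm1\}^r}\sigma_1\cdots\sigma_r\,(\sigma_1g_1+\dots+\sigma_rg_r)^r .
\]
It reduces the task to boundedly many additions of functions $cg^r$. Here $|c|\le1$, and $g$ has at most $r^2n$ terms with amplitudes at most $2^K$, so $|g|\le2^{\kappa K}$. For $0<\tau\le2^{-K}$ put
\[
a=\delta(r/\tau)^r,\qquad h(y)=ca\sin^r(y/r).
\]
The sum $h$ has at most $r+1$ terms, with frequencies in $[-1,1]$ and total amplitude at most $a$. Add $\tau g(x)$ to the state, apply the terms of $h$ as inner branches one layer at a time, and subtract $\tau g(x)$. This takes at most $2r^2K+r+1$ layers, which are admissible if $a\le1$. Each term of $h$ is evaluated within $\delta|v|+a$ of $\tau g(x)$. Also $|h(\tau g)-\delta cg^r|\le\delta\tau^2|g|^{r+2}$. The final state thus differs from $\delta(v+cg^r)$ by at most
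\[
\delta\tau^2|g|^{r+2}+a(\delta|v|+a).
\]
Choose $\tau=2^{-\kappa'K}$ with $\kappa'$ large, and then $T/K$ large. Then $a\le1$ and the error is at most $2^{-\alpha K}\delta$.
\end{proof}

Fix a nondecreasing $S\in C^\infty(\R)$ with $S=0$ on $(-\infty,-1]$ and $S=1$ on $[1,\infty)$.

\begin{lemma}\label{lem:step}
For each integer $q\ge1$ there is $r=r(q)$ such that, for $n\ge4$, some $r$-short function $\widetilde S$ satisfies $|\widetilde S(t)-S(n^{q/2}t)|\le C_{m,q}\,n^{-2m}$ for $|t|\le2$.
\end{lemma}

\begin{proof}
Let $b=\sqrt n\ge2$. Denote by $S_0$, $Y$ and $Z$ the $2\pi$-periodizations of $\zeta(t)S(t)$, $S(bt)-S(t)$ and $\zeta(bt)$, respectively. The last two of these functions are supported where $\zeta=1$, so for all real $t$,
\[
\zeta(t)Y(t)=S(bt)-S(t),\qquad\zeta(t)Z(t)=\zeta(bt).
\]
For $|t|\le2$, induction gives $\prod_{0\le i<l}Z(b^it)=\zeta(b^lt)$, and telescoping gives
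\[
S(b^qt)=S_0(t)+\sum_{l=0}^{q-1}Y(b^lt)\prod_{0\le i<l}Z(b^it).
\]
The functions $S_0,Y,Z$ are bounded by $1$, and their derivatives of order $4m$ are $\cO(n^{2m})$. By \eqref{eq:jackson}, applying $\cV_n$ changes each of them by $\cO(n^{-2m})$. Making these replacements in the last formula defines $\widetilde S$.
\end{proof}

\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
For each $K\ge K_0(m,J,A,M)$ with $W\le2^K$, we construct a network of depth at most $\kappa_*K$, where $\kappa_*$ depends only on $m,J,A$. We then take $K=\lfloor L/\kappa_*\rfloor$ and insert identity layers to reach depth $L$. The hypothesis on $L$ ensures that $W\le2^K$ and
\begin{equation}\label{eq:KL}
WL^2\le(2\kappa_*)^2nK,\qquad\text{hence}\qquad\eps\le C(WL^2)^{-m}.
\end{equation}
If this $K$ is smaller than $K_0$, then $W$ and $L$ are bounded. In that case we set all amplitudes before the last layer to zero and enlarge $C$. We may therefore assume that any constant depending on $M$ is at most $2^K$.

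\smallskip\noindent\textbf{Step 1.} \emph{Removal of the jumps.}
Let $Q=P+M\sin(\pi P/2)$. By Lemma~\ref{lem:maps}(b), $Q$ is a smooth, increasing, Lipschitz diffeomorphism of $\R$ onto $(-M-1,M+1)$. Thus $u=Q^{-1}\circ f$ belongs to $\cF(m,J,C)$. For each $i$, choose
\[
H_i(x)=\sum_{k=0}^mh_{ik}\sin^k(x-\xi_i)\quad\text{with}\quad H_i^{(k)}(\xi_i)=u^{(k)}(\xi_i^+)-u^{(k)}(\xi_i^-),\quad0\le k\le m.
\]
This is a fixed triangular system with diagonal entries $k!$, so $|h_{ik}|\le C$. Away from the jumps,
\[
u(x)=u_0(x)+\sum_{i=1}^J\mathbf 1_{\{x>\xi_i\}}H_i(x),\qquad u_0\in C^m[-1,1].
\]
Continue $u_0$ beyond $\pm1$ by its Taylor polynomials of degree $m$, multiply by $\zeta$, and periodize. Then $\|u_0\|_{C^m}\le C$. Since $\cV_n$ commutes with differentiation, \eqref{eq:jackson} shows that $w=u_0-\cV_nu_0$ satisfies $\|w^{(i)}\|_\infty\le Cn^{i-m}$ for $0\le i\le m$.

\smallskip\noindent\textbf{Step 2.} \emph{Approximation away from the nodes.}
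Apply Theorem~\ref{thm:smooth} to $w$, with $\kappa_0\ge5m+4$. This choice ensures that
\begin{equation}\label{eq:T0}
n^{m+2}2^{-T_0}\le\eps .
\end{equation}
For an integer $T\ge T_0$, to be fixed in Step~5, append $\lambda^{T-T_0}$ to $F_0$ and write the resulting state as $2^{-T}v(x)$. Lemma~\ref{lem:maps}(c) gives $|v-2^{T_0}F_0|\le2^{T_0}|F_0|^3$. Hence, uniformly in $T$,
\begin{equation}\label{eq:v}
|v|\le2^{T_0}\ \text{ on }[-1,1],\qquad|v-w|\le C\eps\ \text{ where }d\ge4^{-T_0}.
\end{equation}

\smallskip\noindent\textbf{Step 3.} \emph{Repair at the nodes.}
Consider the normalized Dirichlet kernel
\[
D_N(t)=\frac{\sin Nt}{N\sin t}=\frac1N\sum_{k=0}^{N-1}\cos\bigl((N-1-2k)t\bigr),
\]
and put $\Pi(x)=1-D_N(\pi nx)^2$ with $N=n^{m+1}$. Since $D_N(t)=\prod_{l=0}^mD_n(n^lt)$, both $\Pi$ and $-\Pi^2$ are $r$-short for some $r=r(m)$. We have $0\le\Pi\le1$, and $\Pi=0$ at the nodes. The bounds $|D_N'|\le N$ and $|\sin\pi nx|\ge2nd(x)$ yield
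\begin{equation}\label{eq:Pi}
\Pi(x)\le2\pi n^{m+2}d(x),\qquad(1-\Pi(x))\,d(x)\le n^{-m-2}.
\end{equation}
By \eqref{eq:T0}, \eqref{eq:v} and the first inequality in \eqref{eq:Pi}, we have $\Pi|v-w|\le C\eps$ on all of $[-1,1]$.

Next, let $R(x)=\Re\sum_{k=0}^{2n}c_ke^{2\pi\ii kn(x+1)/(2n+1)}$ interpolate $w$ at the nodes, with $c_k$ given by the discrete Fourier transform. Then $|c_k|\le Cn^{-m}$, so $|R'|\le Cn^{2-m}$ and $|R-w|\le Cn^{2-m}d$. The second inequality in \eqref{eq:Pi} gives $(1-\Pi)|R-w|\le Cn^{-2m}\le C\eps$. Altogether,
\begin{equation}\label{eq:repair}
|\Pi v+(1-\Pi)R-w|\le C\eps\qquad\text{on }[-1,1].
\end{equation}

\smallskip\noindent\textbf{Step 4.} \emph{Insertion of the jumps.}
Let $\eta_0=n^{-2A-2}\le(nK)^{-A-1}$. By \eqref{eq:KL}, we have $\eta_0\le\min\{\eps,\eta\}$ once $K_0$ is large. Take $\widetilde S$ from Lemma~\ref{lem:step} with $q=4A+4$, and define
\begin{align*}
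\bar u(x)&=u_0(x)+\sum_iS\bigl((x-\xi_i)/\eta_0\bigr)H_i(x),\\
\Xi(x)&=(1-\Pi(x))R(x)+\cV_nu_0(x)+\sum_i\widetilde S(x-\xi_i)H_i(x).
\end{align*}
The function $\Xi$ is $r$-short for some $r=r(m,J,A)$. Translation by $\xi_i$ changes only the phases of the coefficients, so the frequencies in $\Xi$ do not depend on $f$. From \eqref{eq:repair} we obtain $|\Pi v+\Xi-\bar u|\le C\eps$ on $[-1,1]$.

\smallskip\noindent\textbf{Step 5.} \emph{Completion of the network.}
Put $\rho=2^{-3T_0}$. The map
\[
\Psi(x,v)=\frac{(\rho v+\Pi)^2-\Pi^2}{2\rho}+\Xi=\Pi v+\Xi+\frac{\rho v^2}2
\]
is a composition of six operations from Lemma~\ref{lem:arithmetic}, with $\alpha=3\kappa_0$. By \eqref{eq:T0} and \eqref{eq:v}, $\rho v(x)^2\le\eps$. Fix an integer $T=\kappa K\ge T_0$ large enough for that lemma, and append the block it provides. The state is now $2^{-T}(\bar u+\cO(\eps))$. Since $|\bar u|\le C$, Lemma~\ref{lem:maps}(b) shows that $\phi^T$ turns it into $P(\bar u)+\cO(\eps)$. The last layer $y\mapsto y+M\sin(\pi y/2)$ then gives
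\begin{equation}\label{eq:F}
|F-Q\circ\bar u|\le C\eps\qquad\text{on }[-1,1].
\end{equation}
Each part of the network has at most $\kappa K$ layers and input frequencies at most $\kappa n^\kappa$, and no frequency was chosen in terms of $f$ or $M$. This determines $\kappa_*$.

\smallskip\noindent\textbf{Step 6.} \emph{Error estimate.}
The derivative $S'$ is a probability density on $[-1,1]$, and
\[
\bar u(x)=\int_{-1}^1S'(t)\Bigl[u_0(x)+\sum_i\mathbf 1_{\{x-\eta_0t>\xi_i\}}H_i(x)\Bigr]dt .
\]
Let $x'$ be the point of $[-1,1]$ nearest to $x-\eta_0t$, so that $|x'-x|\le\eta_0$. The functions $u_0$ and $H_i$ are $C$-Lipschitz, so for almost every $t$ the bracket equals $u(x')+\cO(\eta_0)$. Up to an error $C\eps$, therefore, $\bar u(x)$ lies between the infimum and the supremum of $u$ over $|x'-x|\le\eta$. Since $Q$ is increasing and Lipschitz, \eqref{eq:F} and \eqref{eq:KL} give \eqref{eq:envelope}.

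At distance greater than $\eta$ from the jumps, the infimum and supremum in \eqref{eq:envelope} differ from $f(x)$ by at most $M\eta\le M(WL^2)^{-m}$. The remaining set has measure at most $2J\eta$, and $|f-F|\le C$ there. As $\eta^{1/p}\le(WL^2)^{-m}$ for $p\le A/m$, this proves \eqref{eq:Lp}.\qed

\section{Optimality of the Rate}\label{sec:lower}

The lower bound compares the entropy of the networks with that of the targets, a standard method used for instance in \cite[Appendix~D]{YZ} and \cite{OuBolcskei,Nagler}. It holds already for targets without jumps and in the $L^1$ norm. It also allows the frequencies to depend on the target within a wide range.

\begin{theorem}\label{thm:lower}
Let $\Lambda\ge2$ and $L\ge\log_2(2W)$, and fix an arbitrary reference value for each frequency. Let $\mathcal N$ be the set of networks of width $W$ and depth $L$ whose gains are at most $\Lambda$, whose amplitudes are at most $\Lambda^L$, and whose frequencies lie within $\Lambda^L$ of their reference values. Then
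\[
\sup_{f\in\cF(m,0,1)}\ \inf_{F\in\mathcal N}\|f-F\|_{L^1(-1,1)}\ge c_m\,(WL^2\log_2\Lambda)^{-m},
\]
where $c_m>0$ depends only on $m$.
\end{theorem}

\begin{proof}
A network in $\mathcal N$ is described by at most $6WL$ real parameters, each in an interval of length $2\Lambda^L$. The numbers $2$, $W$ and $L$ are all at most $\Lambda^L$, so every state is bounded by $2WL\Lambda^L\le\Lambda^{4L}$. Suppose that corresponding parameters of two networks in $\mathcal N$ differ by at most $\tau$. The maximal difference $e_\ell$ of their states on $[-1,1]$ after layer $\ell$ satisfies
\[
e_\ell\le(1+\Lambda)e_{\ell-1}+2W(2+\Lambda^{5L})\tau\le(1+\Lambda)e_{\ell-1}+\Lambda^{8L}\tau ,
\]
and hence $e_L\le\Lambda^{10L}\tau$.

Fix a nonzero $\beta\in C_c^\infty(0,1)$ with $\|\beta\|_{C^m}\le1$, and let $c=\|\beta\|_{L^1}/32$. For $q\ge8$, the Varshamov--Gilbert bound \cite[Lemma~2.9]{Tsybakov} provides at least $2^{q/8}$ words $\sigma\in\{0,1\}^q$ at mutual Hamming distance at least $q/8$. The corresponding functions $q^{-m}\sum_{k=0}^{q-1}\sigma_k\beta(qx-k)$ belong to $\cF(m,0,1)$ and have mutual $L^1$ distance at least $4cq^{-m}$.

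Suppose each of them is approximated in $\mathcal N$ with error less than $cq^{-m}$. The approximating networks are then more than $2cq^{-m}$ apart in $L^1$. No two of their parameter vectors can lie in one cube of side $\tau=cq^{-m}\Lambda^{-10L}$, so
\[
2^{q/8}\le\bigl(3c^{-1}q^m\Lambda^{11L}\bigr)^{6WL}.
\]
Take $q=\kappa\lceil WL^2\log_2\Lambda\rceil\le\kappa\Lambda^{4L}$ with an integer $\kappa\ge8$. Taking logarithms and dividing by $6WL^2\log_2\Lambda$ gives
\[
\kappa/48\le\log_2(3/c)+m\log_2\kappa+4m+11 .
\]
This is false for some $\kappa$ depending only on $m$, which proves the theorem.
\end{proof}

The networks of Theorem~\ref{thm:main} belong to such a set $\mathcal N$ whenever $\Lambda\ge\max\{200,\pi M/2\}$, with their own frequencies as reference values. Also $\cF(m,0,1)\subset\cF(m,J,M)$. Thus, for fixed $\Lambda$ of this size, fixed $1\le p<\infty$ and $L\gtrsim\log(2W)$, the best worst-case $L^p$ error has exact order $(WL^2)^{-m}$.

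If one bounds only the amplitudes and the inner frequencies by constants, the gain can be of order $W$. Theorem~\ref{thm:lower} then gives the lower bound $c(WL^2\log(2W))^{-m}$. In that larger class, Theorem~\ref{thm:main} is optimal for every fixed width, and optimal up to a factor $(\log(2W))^m$ in general.

\section{Conclusions}\label{sec:conclusions}

Fourier residual networks with bounded amplitudes, bounded gain and target-independent frequencies approximate piecewise-$C^m$ functions at the exact rate $(WL^2)^{-m}$ once the depth is at least logarithmic in the width. Their scalar state does not prevent the doubling of the exponent known for ReLU networks, and the optimal rate can be attained without a Gibbs overshoot.

Three questions remain. We do not know whether gains of order $W$ yield the additional logarithmic factor that Theorem~\ref{thm:lower} permits. We do not know whether the same rate is possible with bounded input frequencies. Finally, it would be useful to treat several variables, where curved interfaces must be encoded along with the smooth pieces.

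\end{document}
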